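\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Row}{\operatorname{Row}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\begin{frontmatter}

\title{Sharp Rates for the Asynchronous Randomized Block Projection Algorithm under Adaptive Communication Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the asynchronous distributed randomized block Kaczmarz method for a consistent system $Ax=b$. Yin and Wang proved that it converges at an unspecified exponential rate when communication is independent of the sampled blocks. We remove the independence assumption and determine the rate. Let $M_i$ be the mean projector of agent $i$, and let each agent make $\Delta$ projections per communication epoch. On directed networks with delays and state-dependent triggering, the number of epochs needed is of order $1/\rho$, where $\rho$ is the least positive eigenvalue of the average of the matrices $\Delta M_i(I+\Delta M_i)^{-1}$. The upper and lower bounds hold for every matrix and sampling law, with constants that depend only on the network. We also characterize, up to an absolute constant, which computation and communication budgets suffice to halve the error. A predefined pattern attains this trade-off, so when all links are available, event triggering gains at most a constant factor. For i.i.d.\ symmetric networks we identify the exponent up to constants, which answers a question of Yi et al. The main tools are two dimension-free maximal inequalities for products of random projections.
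\end{abstract}

\end{frontmatter}

\section{Introduction}

Large linear systems are often stored by rows across a network. Agent $i\in\{1,\dots,N\}$ holds a block $(A_i,b_i)$ of $Ax=b$ and an estimate $x_i\in\mathbb R^n$. It averages the estimates that it receives and projects the result onto some of its own equations. The aim is for all estimates to approach one solution.

Mou, Liu and Morse proved exponential convergence of this scheme with full local projections \cite{MLM}, and later treated asynchrony \cite{LMM}. Nedi\'c and Liu gave explicit rates for deterministic projections without delays \cite{NL}. Yi et al.\ \cite{Yi} allowed random symmetric networks and one random row per step. They bounded the exponent on both sides for full projections over i.i.d.\ networks, and left its characterization for random rows as future work. Yin and Wang \cite{YW} combined random blocks, directed links, delays and intermittent communication. Their Theorem~2 gives almost sure exponential convergence. Its contraction factor is a supremum over products of projections, and its proof uses the independence of communication and block selection. They study the communication interval experimentally and name adaptive triggering as an open direction.

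Local steps have also been studied in synchronous settings. The federated Kaczmarz method of \cite{JNW} converges at an unspecified linear rate, and its experiments show a benefit from local steps. The analyses of decentralized gradient methods in \cite{Kol,WLS} use step sizes that shrink with the number of local steps. Exact local solves are analyzed in \cite{ZVM}, and proximal solves in \cite{AGTR}. The latter work expresses its rate through Hessians of Moreau envelopes, and the matrices $G_i$ below are of this form. Minimax lower bounds for federated problems under interpolation appear in \cite{NDDG}. Those concern the worst problem in a class, whereas ours hold for each given system.

Two questions therefore remain. How fast is the asynchronous method on a given system? Can communication that reacts to the iterates do better than a predefined pattern? Our contributions are as follows.

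Firstly, we prove an explicit rate for schedules that may depend on the entire past (Theorem~\ref{th:rate}). The data enter through one eigenvalue $\rho$, with no further dependence on the dimension or the number of rows. Theorem~2 of \cite{YW} follows, without its independence assumption.

Secondly, we prove a lower bound for every system and every schedule (Theorem~\ref{th:budget}). It shows that the dependence on $\rho$ is sharp on each instance. A predefined schedule matches the lower bound up to an absolute constant.

Thirdly, for i.i.d.\ symmetric networks we determine the joint effect of the graph, the data and the communication interval (Theorem~\ref{th:iid}). The case of one local step is the question of \cite[Section~II-D]{Yi}.

The first two results rest on the fact that a sequence of i.i.d.\ projections is unlikely to move a vector far without shortening it. For projections in arbitrary order this question is studied in \cite{KKM}. There the conclusion fails in high dimension, even for three subspaces \cite{KM}.

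Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $A\neq0$. The solution set $\mathcal X$ is nonempty, and $x^*=A^\dagger b$. If a symmetric matrix $S$ leaves $\Row(A)$ invariant, $\lambda^+(S)$ denotes its least eigenvalue on $\Row(A)$.

Section 2 describes the algorithm, Section 3 states the results, and Section 4 gives examples. Proofs are in the Appendix.

\section{Algorithm}

\subsection{The Iteration}

Agent $i$ has an i.i.d.\ sequence of blocks, each a subset $J$ of its row indices. The sequences of different agents are independent, and every row is drawn with positive probability. The initial estimates are deterministic. Each step $t=0,1,\dots$ is of one of two kinds.

In a \emph{projection step}, one agent $i$ takes its next block $J$ and sets
\begin{equation}\label{eq:P}
x_i(t+1)=x_i(t)+A_J^\dagger\big(b_J-A_Jx_i(t)\big).
\end{equation}
In a \emph{mixing step}, each agent $i$ in some set forms a convex combination of current or earlier estimates,
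\begin{equation}\label{eq:M}
x_i(t+1)=\sum_{j}\sum_{s\le t}w_{ijs}(t)\,x_j(s).
\end{equation}
Agents that do not act keep their estimates.

An iteration of \cite{YW} is a mixing step with equal weights, omitted if no message has arrived, followed by a projection step. We list these iterations by starting time. Computing times and transmission delays then appear through the indices $s\le t$.

\subsection{The Communication Strategy}

Let $\xi$ be a random seed independent of all blocks. Let $\mathcal F_t$ be generated by $\xi$ and the blocks drawn before step $t$. A \emph{schedule} chooses the kind of step $t$, the acting agents and the weights in an $\mathcal F_t$-measurable way. It is \emph{predefined} if these choices depend on $\xi$ alone.

A schedule may thus know $A$ and $b$ and observe every estimate, but it cannot foresee future blocks. This covers triggers based on residuals, computing times that depend on the sampled block, and adversarial delays. We measure communication by the number of mixing steps of each agent. When each message is used once, this number is at most the number of messages received.

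\section{Main Results}

\subsection{Persistent Communication}

\begin{assumption}\label{as}
There are positive integers $\Delta_1,\dots,\Delta_N,R$, a number $\eta\in(0,1]$, and finite stopping times $0=T_{-1}=T_0<T_1<\cdots$ such that, in each epoch $[T_k,T_{k+1})$, $k\ge0$:
\begin{enumerate}
\item[(a)] agent $i$ makes at least $\Delta_i$ projection steps;
\item[(b)] each agent mixes at most $R$ times, and its weight on its own current estimate and all its other nonzero weights are at least $\eta$;
\item[(c)] only estimates $x_j(s)$ with $s\ge T_{k-1}$ are used;
\item[(d)] the graph with an edge $j\to i$ whenever $i$ uses an estimate of $j$ is strongly connected.
\end{enumerate}
\end{assumption}

The length of an epoch need not be bounded. Suppose, for example, that each agent broadcasts every $\Delta$ iterations over a fixed strongly connected graph, and that each message is used once, at the next iteration. Suppose also that delays are bounded and iteration times are bounded above and below. Then epochs of duration proportional to $\Delta$ satisfy Assumption~\ref{as} with $\Delta_i=\Delta$, and with $R$ and $\eta$ independent of $\Delta$. The same holds for any state-dependent trigger whose intervals lie between $\Delta$ and a fixed multiple of $\Delta$.

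Call a schedule \emph{balanced} if every mixing step applies a doubly stochastic matrix to the current estimates. Put
\[
\Gamma=N\ \text{ for balanced schedules},\qquad \Gamma=2N^2\eta^{-3NR}\ \text{ in general}.
\]

\subsection{Spectral Quantities}

For a block $J$ of agent $i$, let $\Pi_J=A_J^\dagger A_J$. The mean projector $M_i=\E\,\Pi_J$ governs the sequential method \cite{SV,GR}. It satisfies $0\preceq M_i\preceq I$ and has range $\Row(A_i)$. For $s>0$ define
\[
q_i(x)=x^TM_ix=\E\|\Pi_Jx\|^2,\qquad G_i(s)=sM_i(I+sM_i)^{-1}.
\]
Diagonalizing $M_i$ gives
\begin{equation}\label{eq:var}
v^TG_i(s)v=\min_u\big\{\|v-u\|^2+s\,q_i(u)\big\}.
\end{equation}
We write $\rho(s)=\lambda^+\big(N^{-1}\sum_iG_i(s)\big)\in(0,1)$.

\subsection{Convergence Results}

\begin{theorem}\label{th:rate}
Let a schedule satisfy Assumption~\ref{as}, and put
\[
\rho=\lambda^+\Big(\frac1N\sum_iG_i(\Delta_i)\Big),\qquad L=\frac{3600\,NR\,\Gamma}{\eta\,\rho}.
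\]
Then all estimates converge almost surely to one random point $x_\infty\in\mathcal X$. For every $k\ge0$,
\[
\E\sup_{t\ge T_k}\max_i\|x_i(t)-x_\infty\|^2\le e^{1-k/L}\Big(\max_i\dist(x_i(0),\mathcal X)^2+\max_{i,j}\|x_i(0)-x_j(0)\|^2\Big).
\]
Almost surely, the supremum on the left is at most $e^{-k/(2L)}$ for all large $k$. If all $x_i(0)\in\Row(A)$, then $x_\infty=x^*$.
\end{theorem}

Let $\mathcal C(l)$ be the event that every $l$ consecutive communication graphs have a strongly connected union. The connectivity hypothesis of \cite[Theorem~2]{YW} is used there in the form $\PP(\bigcup_l\mathcal C(l))=1$.

\begin{corollary}\label{co}
Consider the iteration of \cite{YW}, with bounded delays and with iteration times bounded above and below by positive constants. If $\PP(\bigcup_l\mathcal C(l))=1$, the estimates converge almost surely to a solution at an exponential rate. Communication and timing may depend on the blocks already drawn.
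\end{corollary}

The next theorem does not require Assumption~\ref{as}. Given budgets $K_i,R_i\ge1$, put
\[
S=\sum_iR_i\,G_i(K_i/R_i),\qquad \Lambda=\lambda^+(S).
\]
A schedule stopped at a stopping time $\tau$ \emph{respects the budgets} if, for each $i$, agent $i$ makes in expectation at most $K_i$ projection steps and at most $R_i$ mixing steps before $\tau$.

\begin{theorem}\label{th:budget}
There is an absolute constant $c_0$ for which the following hold for every consistent system and all sampling laws.
\begin{enumerate}
\item[(i)] There is a common initial point at distance $1$ from $\mathcal X$ from which every schedule that respects the budgets satisfies
\[
\PP\big(\dist(x_i(t),\mathcal X)\le\tfrac12\text{ for some $i$ and some }t\le\tau\big)\le4c_0\Lambda .
\]
\item[(ii)] If the $R_i$ are integers and $K_i\ge R_i$, there is a predefined schedule that respects the budgets and, from any common initial point $x^0$, produces an estimate $\hat x$ with
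\[
\E\dist(\hat x,\mathcal X)^2\le e^{-\Lambda/4}\dist(x^0,\mathcal X)^2.
\]
\end{enumerate}
\end{theorem}

The schedule in (ii) is a relay with $\sum_jR_j$ visits. Each visit independently selects agent $i$ with probability $R_i/\sum_jR_j$. That agent copies the latest estimate and makes $\lfloor K_i/R_i\rfloor$ projections. The relay uses all links and has zero self-weights, whereas (i) holds for all graphs and weights. Three consequences follow.

\emph{Theorem~\ref{th:rate} is sharp in $\rho$ on every instance.} Suppose that agent $i$ makes at most $R\Delta_i$ projections per epoch. Then $k$ epochs respect the budgets $K_i=kR\Delta_i$ and $R_i=kR$, for which $\Lambda=kRN\rho$. So halving the error with probability $1/2$ takes at least $1/(8c_0RN\rho)$ epochs.

\emph{Adaptivity gains only an absolute constant.} Take budgets as in (ii). Suppose that from each common initial point some schedule respects them and halves the error with probability $1/2$. Then $\Lambda\ge1/(8c_0)$. Since $\Lambda$ is homogeneous of degree one in the budgets, the relay reaches relative mean square error $\varepsilon$ with $O(\log(1/\varepsilon))$ times those budgets.

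\emph{The best interval needs no spectral information.} Suppose that a mixing step costs as much as $\Delta$ projections. An expected cost $B\ge\Delta$ per agent respects the budgets $K_i=B$ and $R_i=B/\Delta$, so halving the error requires $B\ge\Delta/(8c_0N\rho(\Delta))$. The relay with $\Delta$ projections per visit does so at cost $O(\Delta+\Delta/(N\rho(\Delta)))$ per agent, whatever the matrix.

We finally consider synchronous rounds. In round $k$ the agents mix with a matrix $W(k)$, and then each makes $\Delta$ projections. Let $\mathcal E_k=\sum_i\dist(x_i,\mathcal X)^2$ after $k$ rounds.

\begin{theorem}\label{th:iid}
Let the $W(k)$ be i.i.d.\ symmetric stochastic matrices, independent of the blocks, with mean $\overline W$. Suppose that $W(k)\succeq(\theta-1)I$ for some $\theta\in(0,1]$. Let $\kappa$ be the least eigenvalue on $\Row(A)^N$ of
\[
(I-\overline W)\otimes I_n+\diag\big(G_1(\Delta),\dots,G_N(\Delta)\big).
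\]
Then, with the supremum taken over initial states with $\mathcal E_0>0$,
\[
\max\{0,1-10\kappa\}^{2k}\le\sup\frac{\E\,\mathcal E_k}{\mathcal E_0}\le\Big(1-\frac{\theta\kappa}{8}\Big)^k\qquad(k\ge1).
\]
If $0<\gamma\le1$ is a lower bound for the second smallest eigenvalue of $I-\overline W$, then
\begin{equation}\label{eq:gap}
\tfrac{\gamma}{3}\,\rho(\Delta/\gamma)\le\kappa\le\rho(\Delta).
\end{equation}
\end{theorem}

One may take $\theta=1$ for positive semidefinite weights. If all self-weights are at least $\eta$, as in \cite{Yi}, one may take $\theta=\min\{1,2\eta\}$.

\section{Examples}

The following examples are analytic. We report no numerical experiments.

\paragraph{Communication interval}
Let single rows be drawn with probability proportional to their squared norms, and let all $\|A_i\|_F$ be equal. Then
\[
\mu:=\lambda^+\Big(\frac1N\sum_iM_i\Big)=\frac{\sigma_{\min}^2}{\|A\|_F^2},
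\]
where $\sigma_{\min}$ is the least nonzero singular value of $A$. This is the rate of Strohmer and Vershynin \cite{SV}.

Let $r=\min_i\|A_i\|_F^2/\|A_i\|^2$. For $s\le r$ we have $sM_i/2\preceq G_i(s)\preceq sM_i$. Hence \eqref{eq:gap} gives
\[
\Delta\mu/6\le\kappa\le\Delta\mu\qquad\text{whenever }\Delta\le\gamma r.
\]
In this range, with $\theta=1$, accuracy $\varepsilon$ takes $O(\mu^{-1}\log(1/\varepsilon))$ local steps, as for the centralized method. For comparison, the bound of \cite{Kol} for strongly convex local objectives has the form $\Delta(\gamma\mu)^{-1}\log(1/\varepsilon)$. For large $\Delta$ the benefit saturates, since $\kappa\le\lambda^+(N^{-1}\sum_iA_i^\dagger A_i)$.

\paragraph{Number of agents}
For balanced schedules with fixed $R$ and $\eta$, Theorem~\ref{th:rate} gives $L=O(N^2/\rho)$. This order is attained. Take a path with $N=3\ell$ agents and Laplacian $\mathcal L$, and let $W=I-\mathcal L/4$ and $\Delta=1$. Agents in the three consecutive thirds of the path hold the single rows $(0,1,0)$, $(0,0,1)$ and $(-\sin\alpha,\cos\alpha,0)$, where $0<\alpha\le1$. Then $\rho=(1-\cos\alpha)/6\ge\alpha^2/18$.

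Let $v_i=(\cos\psi_i,\sin\psi_i,0)^T$, with $\psi_i=0$ on the first third, $\psi_i=\alpha$ on the last, and linear interpolation between. Each $v_i$ is orthogonal to the row of agent $i$. This test vector gives $\kappa\le\alpha^2/(12\ell^2)\le14\rho/N^2$, and the lower bound of Theorem~\ref{th:iid} applies.

\paragraph{Directed networks}
In general, an exponential dependence on $N$ is unavoidable. Let agent $N\ge2$ hold the row $(0,1)$ and the others $(1,0)$, so that $\rho(1)=1/(2N)$. In each round agent $i$ gives equal weight to the distinct members of $\{1,i,i+1\}\cap\{1,\dots,N\}$ and then projects.

Start with all errors equal to $(0,1)^T$. The error of agent $1$ after $k$ rounds is at least the probability that the random walk with these weights, started at $1$, avoids $N$ for $k$ steps. Each excursion from $1$ reaches $N$ with probability $2^{2-N}$. So this error is at least $1-k2^{2-N}$.

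\begin{remark}
For inconsistent systems, our results apply to the augmented matrix $(A\ \ \lambda I)$ when the whole augmented state is averaged. They do not cover the variant in \cite[Theorem~3]{YW}, which keeps the auxiliary variables private. That variant need not have the same limit. Take two agents, $A=(1,1)^T$, $b=(0,2)^T$, synchronous averaging and zero initial values. The mean estimate then equals $1/(1+\lambda^2)$ from the first iteration on, whereas the regularized solution is $2/(2+\lambda^2)$.
\end{remark}

\section{Conclusion}

The matrices $G_i$ determine the speed of the distributed randomized block projection method on every consistent system. They give its rate under adaptive asynchronous schedules, its optimal trade-off between computation and communication, and its exponent on i.i.d.\ symmetric networks.

Several limitations remain. The absolute constants are not optimized. The lower bound concerns steps \eqref{eq:P} and \eqref{eq:M}, and so excludes momentum and extrapolation. Theorem~\ref{th:rate} bounds the number of mixing steps per epoch, so it does not contain the qualitative results of \cite{Yi} for $*$-mixing networks.

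\section*{Appendix: Proofs of the Theorems}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

Each step removes some squared error, which we call its dissipation. The argument has four components.

(1) Between two mixing steps, an agent follows a sequential Kaczmarz chain.

(2) The displacement of that chain is controlled by its dissipation, in mean square and with exponential tails. These estimates are modeled on martingale maximal and good-$\lambda$ inequalities \cite{Bur}. The second uses an independent copy, as in decoupling \cite{dG}.

(3) The total dissipation of the network is bounded on every sample path, by the propagation argument familiar from consensus \cite{BHOT}.

(4) A summation argument in the manner of Datko \cite{Dat} gives the upper bound. Adding up the displacements of the chains gives the lower bound.

\subsection{State-Space Formulation}

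Write $x_i(t)=x^*+e_i(t)+\nu_i(t)$ with $e_i(t)\in\Row(A)$ and $\nu_i(t)\in\ker A$. Then $\|e_i(t)\|=\dist(x_i(t),\mathcal X)$. A projection step replaces $e_i$ by $e_i-\Pi_Je_i$ and leaves $\nu_i$ unchanged. A mixing step acts on both components by \eqref{eq:M}.

When agent $i$ does not mix, put $w_{iit}(t)=1$ and set its other weights to zero. Define the dissipation
\[
\delta_i(t)=\sum_{j,s}w_{ijs}(t)\|e_j(s)-e_i(t+1)\|^2 .
\]
By the variance identity or by Pythagoras' theorem, every step satisfies
\begin{equation}\label{eq:energy}
\|e_i(t+1)\|^2=\sum_{j,s}w_{ijs}(t)\|e_j(s)\|^2-\delta_i(t).
\end{equation}
The same identity holds for $\nu_i-c$, for any fixed vector $c$, with a dissipation that does not depend on $c$.

A \emph{run} of agent $i$ is a maximal stretch of time in which it does not mix. Condition on $\xi$ and on the block sequences of the other agents. For any stopping time $T$, the number of blocks that agent $i$ uses before $T$ is then a stopping time for its own sequence. Indeed, its first $r$ blocks determine the process until it requests another block.

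Consequently, given its beginning, each run is an initial segment, cut at a stopping time, of a chain
\[
z_{s+1}=z_s-\Pi_sz_s,\qquad D_s:=\sum_{r<s}\|\Pi_rz_r\|^2=\|z_0\|^2-\|z_s\|^2 .
\]
Here the $\Pi_s$ are i.i.d.\ orthogonal projectors. This also holds for a run restricted to an interval between stopping times.

\subsection{Contraction and Displacement Estimates}

In this subsection $z_0$ is fixed, and we omit the agent index from $M$, $q$ and $G$. For every orthogonal projector $\Pi$,
\begin{equation}\label{eq:step}
\|z-\Pi z-u\|^2-\|z-u\|^2=2\langle\Pi z,\Pi u\rangle-\|\Pi z\|^2\le\|\Pi u\|^2 .
\end{equation}
For $a\in[0,1]$ we have $(1-a)^\Delta\le(1+\Delta a)^{-1}$ and $1-(1-a)^\Delta\le\min\{1,\Delta a\}$. Hence
\begin{equation}\label{eq:G}
G(\Delta)\preceq I-(I-M)^\Delta\preceq2G(\Delta).
\end{equation}

\begin{lemma}\label{le:L2}
(a) For every integer $\Delta\ge1$, $\ \E\|z_\Delta\|^2\le\|z_0\|^2-\frac12z_0^TG(\Delta)z_0$.

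(b) For every finite stopping time $\tau$, $\ \E\max_{s\le\tau}\|z_s-z_0\|^2\le26\,\E D_\tau$.
\end{lemma}

\begin{proof}
Let $y_s=\E z_s=(I-M)^sz_0$. By Jensen's inequality,
\[
\E D_\Delta\ge\sum_{s<\Delta}q(y_s)=z_0^T(2I-M)^{-1}\big(I-(I-M)^{2\Delta}\big)z_0 .
\]
Part (a) now follows from \eqref{eq:G}.

For (b), monotone convergence lets us assume that $\tau$ is bounded. Put $d=\E D_\tau=\E\sum_{s<\tau}q(z_s)$ and $Z_s=z_s-y_s$. Then $Z_{s+1}=(I-M)Z_s+(M-\Pi_s)z_s$, and the last term is conditionally centered. Since $(I-M)^2\preceq I-M$,
\[
\E\big[\|Z_{s+1}\|^2\mid\Pi_0,\dots,\Pi_{s-1}\big]\le\|Z_s\|^2-q(Z_s)+q(z_s).
\]
Optional stopping and $Z_0=0$ give $\E\sum_{s<\tau}q(Z_s)\le d$. As $q(y_s)\le2q(z_s)+2q(Z_s)$, we obtain
\begin{equation}\label{eq:mean}
\E\sum_{s<\tau}q(y_s)\le4d .
\end{equation}

Average \eqref{eq:step} over $\Pi$, with $z=y_s$ and $u=z_s$. By convexity,
\[
\|y_{s+1}-z_s\|^2\le\|Z_s\|^2+q(z_s).
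\]
Applying \eqref{eq:step} again, with $z=z_s$ and $u=y_{s+1}$, gives the pathwise bound
\[
\|Z_{s+1}\|^2\le\|Z_s\|^2+q(z_s)+\|\Pi_sy_{s+1}\|^2 .
\]
Since $q(y_{s+1})\le q(y_s)$, \eqref{eq:mean} yields $\E\max_{s\le\tau}\|Z_s\|^2\le5d$.

Finally, $(1-a)^2\le1-a^2$ on $[0,1]$, so
\[
\|y_s-y_0\|^2\le\|y_0\|^2-\|y_s\|^2\le2\sum_{r<s}q(y_r).
\]
Thus $\E\max_{s\le\tau}\|y_s-y_0\|^2\le8d$. Minkowski's inequality and $(\sqrt5+\sqrt8)^2<26$ complete the proof.
\end{proof}

An adaptive schedule can select the most favorable of many runs. The lower bound therefore needs control of tails.

\begin{lemma}\label{le:tail}
For every $d>0$ and every integer $k\ge1$,
\begin{equation}\label{eq:tail}
\PP\big(\exists s:\ D_s\le d,\ \|z_s-z_0\|>69k\sqrt d\,\big)\le(3/4)^k .
\end{equation}
Moreover, there is an absolute constant $c_1$ such that, for every vector $h$,
\begin{equation}\label{eq:lin}
\E\sup_{s\ge0}\big(2\langle h,z_0-z_s\rangle-\tfrac12D_s\big)\le c_1\|h\|^2 .
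\end{equation}
\end{lemma}

\begin{proof}
By scaling, take $d=1$. Put
\begin{gather*}
a_s=\mathbf 1\{D_s\le1\},\qquad p_s=\E a_s,\qquad \phi(x)=\sqrt{1+\|x\|^2},\\
[x]=\min\{1,\|x\|^2\},\qquad f(u)=\E\,[\Pi_0u].
\end{gather*}
The function $\phi$ is $1$-Lipschitz, and $|\phi(x)-\phi(x')|\le\frac12\big|\|x\|^2-\|x'\|^2\big|$. So \eqref{eq:step} shows that, whenever $\|\Pi z\|\le1$,
\begin{equation}\label{eq:phi}
-\|\Pi z\|^2-[\Pi u]\le\phi(z-\Pi z-u)-\phi(z-u)\le[\Pi u].
\end{equation}
We also have
\begin{equation}\label{eq:two}
\sum_s\E\big(a_sf(z_s)\big)=\E\sum_sa_s[\Pi_sz_s]\le2,
\end{equation}
because the terms with $a_{s+1}=1$ sum to at most $1$, and at most one other term is nonzero.

\emph{Step 1: a comparison point.} Fix $T$ with $p_T\ge\frac12$. By \eqref{eq:two}, some $s\le T$ satisfies $(T+1)\E(a_sf(z_s))\le2$. Let primes denote an independent copy of the chain with the same starting point.

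On the event $a_s=a_s'=1$, the first $s$ steps of both chains have length at most $1$. Advance the two chains alternately and use the upper bound in \eqref{eq:phi}:
\[
\phi(z_s-z_s')\le1+\sum_{r<s}[\Pi_rz_r']+\sum_{r<s}[\Pi_r'z_{r+1}].
\]
On the same event, the lower bound in \eqref{eq:phi} with $u=z_s'$ gives
\[
\phi(z_0-z_s')\le\phi(z_s-z_s')+1+\sum_{r<s}[\Pi_rz_s'].
\]
Combine these inequalities, multiply by $a_sa_s'$, and take expectations. In the three sums, bound $a_sa_s'$ by $a_r'$, $a_{r+1}$ and $a_s'$, respectively. By independence, \eqref{eq:two} and the choice of $s$, each sum contributes at most $2$. Hence
\[
p_s\,\E\big(a_s'\phi(z_0-z_s')\big)\le2p_s^2+6 .
\]
Since $p_s\ge\frac12$, the conditional means of $\phi(z_0-z_s')$ and $(T+1)f(z_s')$ given $a_s'=1$ are at most $26$ and $4$. There is therefore a deterministic vector $u$ with
\[
2\phi(z_0-u)+4(T+1)f(u)\le68 .
\]

\emph{Step 2: one exit.} If $r\le T+1$ and $a_r=1$, then \eqref{eq:phi} gives
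\[
\|z_r-z_0\|\le\phi(z_r-u)+\phi(z_0-u)\le2\phi(z_0-u)+\sum_{j\le T}[\Pi_ju].
\]
The last sum has mean $(T+1)f(u)$. By Markov's inequality, with probability at least $\frac34$ all these $z_r$ lie within distance $68$ of $z_0$.

If $p_T\ge\frac12$ for all $T$, let $T\to\infty$. Otherwise take the largest such $T$, which exists because $p_0=1$ and $p_s$ is nonincreasing. A later time $r$ with $a_r=1$ requires $a_{T+1}=1$, which has probability less than $\frac12$. In both cases,
\[
\PP\big(\exists r:\ D_r\le1,\ \|z_r-z_0\|>68\big)\le\tfrac34 ,
\]
for every starting point.

\emph{Step 3: iteration.} At the first such exit, the chain is within distance $69$ of $z_0$. Restarting there and using the strong Markov property proves \eqref{eq:tail} by induction on $k$.

For \eqref{eq:lin}, the case $h=0$ is trivial, so scale $h$ and $z_0$ to make $\|h\|=1$. Let
\[
X_j=\sup\{\|z_s-z_0\|:D_s\le4^j\},\qquad j\ge0.
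\]
By \eqref{eq:tail}, $\E X_j^4\le c\,16^j$ for an absolute constant $c$. If $D_s\le1$, the expression in \eqref{eq:lin} is at most $2X_0$. If $4^{j-1}<D_s\le4^j$ with $j\ge1$, it is at most
\[
2X_j-4^j/8\le(2X_j)^4\,(4^j/8)^{-3}.
\]
The right side has mean at most $2^{13}c\,4^{-j}$. Summing over $j$ proves \eqref{eq:lin}.
\end{proof}

\subsection{Graph-Theoretic Estimate}

Let $V_k=\max\{\|e_j(s)\|^2:1\le j\le N,\ T_{k-1}\le s\le T_k\}$. By \eqref{eq:energy} and condition (c), $\|e_j(s)\|^2\le V_k$ for all $s\ge T_{k-1}$. In particular, $V_k$ is nonincreasing.

\begin{lemma}\label{le:total}
Under Assumption~\ref{as}, on every sample path,
\[
\sum_{t\ge T_k}\sum_i\delta_i(t)\le\Gamma V_k .
\]
The same holds with $\nu_i-c$ in place of $e_i$.
\end{lemma}

\begin{proof}
We use only \eqref{eq:energy} and the nonnegativity of $\delta_i(t)$. For a balanced schedule, $\sum_i\|e_i\|^2$ decreases by $\sum_i\delta_i(t)$ at step $t$. It is at most $NV_k$ at time $T_k$, which proves the claim.

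In general, put $g_j(s)=V_k-\|e_j(s)\|^2\ge0$ for $s\ge T_{k-1}$. For $t\ge T_k$,
\[
g_i(t+1)=\sum_{j,s}w_{ijs}(t)g_j(s)+\delta_i(t).
\]
Thus $g_i$ loses at most a factor $\eta$ when agent $i$ mixes, and does not decrease otherwise. Fix an agent, and let $d$ be its total dissipation in epoch $k$. Its value of $g$ at time $T_{k+1}$ is at least $\eta^Rd$.

Put $\beta_r=\eta^{(1+3r)R}d$. We claim that, for $0\le r<N$, at least $r+1$ agents have $g_j(T_{k+1+2r})\ge\beta_r$. The case $r=0$ was just proved. Let $I$ be the set of such agents for some $r$. Its members keep $g_j\ge\eta^{2R}\beta_r$ throughout the next two epochs.

If $I$ is not the whole network, then by (d) an agent outside $I$ uses an estimate from $I$ during the second of these epochs. By (c), that estimate has index at least $T_{k+1+2r}$. By (b), the receiving agent ends the epoch with $g\ge\eta^{3R}\beta_r$. This proves the claim.

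Taking $r=N-1$ and allowing one more epoch gives $V_k-V_{k+2N}\ge\eta^{3NR}d$. Sum this over the agents and over all epochs from $k$ on, and use $\sum_{l\ge k}(V_l-V_{l+2N})\le2NV_k$.
\end{proof}

\subsection{Proof of Theorem \ref{th:rate} and Corollary \ref{co}}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
Fix $k$ and consider the window $[T_k,T_{k+2}]$. Put
\[
\mathcal D_i=\sum_{T_k\le t<T_{k+2}}\delta_i(t),\qquad \mathcal D^{(k)}=\sum_i\mathcal D_i,\qquad X_i=\max_{T_k\le t\le T_{k+2}}\|e_i(t)-e_i(T_k)\| .
\]
In this window, agent $i$ has at most $2R$ mixing steps and $2R+1$ runs. A mixing step moves it by at most $(\delta_i(t)/\eta)^{1/2}$, because its self-weight is at least $\eta$. Apply Lemma~\ref{le:L2}(b) to each run, and the Cauchy--Schwarz inequality to the at most $4R+1$ pieces. This gives
\[
\E X_i^2\le130R\,\eta^{-1}\,\E\mathcal D_i .
\]

Suppose that $i$ uses $e_j(s)$ at a step $t$ of epoch $k+1$. Then $s\ge T_k$ and $\|e_j(s)-e_i(t+1)\|^2\le\mathcal D_i/\eta$. Hence
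\[
\|e_j(T_k)-e_i(T_k)\|\le X_j+X_i+(\mathcal D_i/\eta)^{1/2}.
\]
Let $\omega$ be the diameter of the set of all $e_i(t)$ in the window. Joining two agents by a simple path, which exists by (d), gives $\omega\le\sum_i\big(2X_i+(\mathcal D_i/\eta)^{1/2}\big)$. Therefore
\begin{equation}\label{eq:osc}
\E\omega^2\le5N\sum_i\E\big(X_i^2+\mathcal D_i/\eta\big)\le655NR\,\eta^{-1}\,\E\mathcal D^{(k)} .
\end{equation}

Let $v$ be an error vector attaining $V_{k+1}$. It belongs to the window and to $\Row(A)$. Let $\mathcal T_i$ consist of the first $\Delta_i$ projection steps of agent $i$ in epoch $k$. Use \eqref{eq:var} with $u=e_i(t)$, and average over $t\in\mathcal T_i$. On every sample path,
\[
v^TG_i(\Delta_i)v\le\omega^2+\sum_{t\in\mathcal T_i}q_i(e_i(t)).
\]
Each block is independent of the past. So the last sum has the same mean as $\sum_{t\in\mathcal T_i}\delta_i(t)$, which is at most $\mathcal D_i$. Averaging over $i$ and using \eqref{eq:osc} gives
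\[
\rho\,\E V_{k+1}\le656NR\,\eta^{-1}\,\E\mathcal D^{(k)} .
\]
Every step lies in at most two windows. Lemma~\ref{le:total} therefore yields
\begin{equation}\label{eq:datko}
\sum_{l>k}\E V_l\le H\,\E V_k,\qquad H=\frac{1312NR\,\Gamma}{\eta\rho}.
\end{equation}

For the null-space component, let $\mathcal H_k$ be the convex hull of the $\nu_j(s)$ with $T_{k-1}\le s\le T_k$. Let $\Omega_k$ be its squared diameter. By (c), $\mathcal H_k$ contains all later values, so these hulls are nested.

The derivation of \eqref{eq:osc} applies to $\nu$, with no displacement during runs, and the squared diameter of the window is at least $\Omega_{k+1}$. Lemma~\ref{le:total} with $c=\nu_1(T_k)$ bounds the dissipation of $\nu$ from time $T_k$ on by $\Gamma\Omega_k$. As $\rho<1$, \eqref{eq:datko} also holds for $\Omega_k$.

The sequence $F_k=\E(V_k+\Omega_k)$ is thus nonincreasing and satisfies $\sum_{l>k}F_l\le HF_k$. With $\ell=\lceil eH\rceil\le L$, we get $\ell F_{k+\ell}\le HF_k$, so $F_{k+\ell}\le F_k/e$. Hence $F_k\le e^{1-k/L}F_0$.

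The hulls $\mathcal H_k$ therefore shrink almost surely to a point $\nu_\infty$. Put $x_\infty=x^*+\nu_\infty$. For $t\ge T_k$ we have $\|x_i(t)-x_\infty\|^2\le V_k+\Omega_k$, which proves the mean square bound. Markov's inequality and the Borel--Cantelli lemma give the almost sure bound. If all initial points lie in $\Row(A)$, then $\nu_i\equiv0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co}]
The timing bounds give a constant $B_0$ with two properties. Any $B_0$ consecutive iterations include one by each agent, and no iteration uses an estimate more than $B_0$ iterations old. For $B\ge B_0$, epochs of $B$ iterations therefore satisfy (a)--(c) with $\Delta_i=1$, $R=B$ and $\eta=1/N$.

Let $E_B$ be the event that (d) holds in all these epochs. On $\mathcal C(l)$, the event $E_B$ occurs for all large $B$, so $\PP(\bigcup_BE_B)=1$.

Fix $B$ and modify the schedule at the end of the first epoch in which (d) fails. Append to that epoch one average of all current estimates. From then on, let each epoch consist of one projection per agent and one such average. The modified schedule satisfies Assumption~\ref{as} with $R=B+1$, and it coincides with the original on $E_B$. Theorem~\ref{th:rate} gives almost sure exponential convergence on $E_B$. Now take the union over $B$.
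\end{proof}

\subsection{Proof of Theorem \ref{th:budget}}

\begin{proof}
(i) Let $v\in\Row(A)$ be a unit eigenvector of $S$ for $\Lambda$, and start all agents at $x^*+v$. By \eqref{eq:var}, we can write $v=u_i+h_i$ for each $i$ so that
\[
\sum_i\big(K_iq_i(u_i)+R_i\|h_i\|^2\big)=v^TSv=\Lambda .
\]
Consider a run $z_0,z_1,\dots$ of agent $i$. We have
\[
2\langle u_i,z_0-z_s\rangle=2\sum_{r<s}\langle\Pi_ru_i,\Pi_rz_r\rangle\le2\sum_{r<s}\|\Pi_ru_i\|^2+\tfrac12D_s .
\]
It follows that
\[
\|z_s-v\|^2-\|z_0-v\|^2=2\langle v,z_0-z_s\rangle-D_s\le2\sum_{r<s}\|\Pi_ru_i\|^2+Y.
\]
Here $Y\ge0$ is the supremum in \eqref{eq:lin} with $h=h_i$, taken over the infinite continuation of the chain. Define the \emph{gain} of the run as $Y+2\sum_r\|\Pi_ru_i\|^2$, where the sum is over its projection steps before $\tau$.

Order the runs that begin by time $\tau$ according to their starting times. Each starts at $v$ or at a convex combination of values from earlier runs. By convexity and induction along this order,
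\[
\sup_{t\le\tau}\max_i\|e_i(t)-v\|^2\le\text{the sum of the gains of these runs}.
\]

The expected number of such runs of agent $i$ is at most $R_i+1\le2R_i$. Whether a run is among them is known at its start. Conditionally on that start, $\E Y\le c_1\|h_i\|^2$ by Lemma~\ref{le:tail}. Each projection step of agent $i$ contributes $2q_i(u_i)$ in conditional expectation. Hence
\[
\E\sup_{t\le\tau}\max_i\|e_i(t)-v\|^2\le\sum_i\big(2K_iq_i(u_i)+2c_1R_i\|h_i\|^2\big)\le c_0\Lambda,
\]
where $c_0=2\max\{1,c_1\}$. If $\|e_i(t)\|\le\frac12$, then $\|e_i(t)-v\|\ge\frac12$. Markov's inequality proves (i).

(ii) Put $R_\Sigma=\sum_jR_j$. The relay visits agent $i$ exactly $R_i$ times in expectation, so it respects the budgets. Since $\lfloor K_i/R_i\rfloor\ge K_i/(2R_i)$, we have $G_i(\lfloor K_i/R_i\rfloor)\succeq\frac12G_i(K_i/R_i)$.

By Lemma~\ref{le:L2}(a), a visit that starts with error $e$ ends with expected squared error at most
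\[
\|e\|^2-\frac{e^TSe}{4R_\Sigma}\le\Big(1-\frac{\Lambda}{4R_\Sigma}\Big)\|e\|^2 .
\]
Iterating over the $R_\Sigma$ visits proves (ii).
\end{proof}

\subsection{Proof of Theorem \ref{th:iid}}

\begin{proof}
We work on $\Row(A)^N$ and write $W$ for $W\otimes I_n$. Put $G=\diag(G_i(\Delta))$ and $\overline L=I-\overline W$. The upper and lower bounds use the second and first moments, as does \cite[Theorem~2]{Yi} for full projections.

\emph{Upper bound.} Let $e$ be the stacked error before a round, and let $f=We$. We have $I-W^2\succeq\theta(I-W)$, $(I-W)^2\preceq2(I-W)$ and $0\preceq G\preceq I$. Hence
\[
\|f\|^2\le\|e\|^2-\theta\,e^T(I-W)e,\qquad f^TGf\ge\tfrac12e^TGe-2e^T(I-W)e .
\]
By Lemma~\ref{le:L2}(a), the expected squared error after the round, given $e$ and $W$, is at most
\[
\|f\|^2-\tfrac12f^TGf\le\|f\|^2-\tfrac\theta4f^TGf\le\|e\|^2-\tfrac\theta2e^T(I-W)e-\tfrac\theta8e^TGe .
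\]
Averaging over $W$ gives at most $(1-\theta\kappa/8)\|e\|^2$.

\emph{Lower bound.} Assume $\kappa<1/10$. The mean error is multiplied in each round by $B\overline W$, where $B=\diag((I-M_i)^\Delta)$. By \eqref{eq:G}, $0\preceq I-B\preceq2G$.

Let $v$ be a unit vector with $v^T(\overline L+G)v=\kappa$, and put $f=B^{1/2}v$. Then $\|f\|^2\ge1-2v^TGv$ and $\|f-v\|^2\le v^T(I-B)v\le2v^TGv$. Since $0\preceq\overline L\preceq2I$,
\[
f^T\overline Wf\ge\|f\|^2-2v^T\overline Lv-4\|f-v\|^2\ge1-10\kappa .
\]
So the symmetric matrix $B^{1/2}\overline WB^{1/2}$ has an eigenvalue $\lambda\ge1-10\kappa>0$. This is also an eigenvalue of $B\overline W$. Starting from a corresponding eigenvector, Jensen's inequality gives $\E\,\mathcal E_k\ge\lambda^{2k}\mathcal E_0$.

\emph{Proof of \eqref{eq:gap}.} Testing with $v_1=\dots=v_N$ gives $\kappa\le\rho(\Delta)$. For general $v$, let $\bar v$ be the mean of the $v_i$, so that $v^T\overline Lv\ge\gamma\sum_i\|v_i-\bar v\|^2$. Let $u_i$ attain the minimum in \eqref{eq:var} for $v_i$ and $s=\Delta$. Since $\gamma\le1$,
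\[
\tfrac\gamma2\|v_i-\bar v\|^2+\|v_i-u_i\|^2+\Delta q_i(u_i)\ge\tfrac\gamma3\Big(\|\bar v-u_i\|^2+\tfrac\Delta\gamma q_i(u_i)\Big)\ge\tfrac\gamma3\,\bar v^TG_i(\Delta/\gamma)\bar v .
\]
Summing over $i$ gives
\[
v^T(\overline L+G)v\ge\tfrac\gamma2\sum_i\|v_i-\bar v\|^2+\tfrac\gamma3\rho(\Delta/\gamma)\,N\|\bar v\|^2\ge\tfrac\gamma3\rho(\Delta/\gamma)\|v\|^2 .\qedhere
\]
\end{proof}

\end{document}
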